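# On the Limits of Moving Proximal Centers for Primal–Dual Tracking in Time-Dependent Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaquero and Cortés track local solutions of time-dependent nonconvex programs with a primal–dual flow convexified by a slowly moving proximal center. We determine how much lag this convexification must cause. Consider the problems that satisfy their regularity assumptions, have Lagrangian curvature above $-\eta$, and are convexified by a quadratic penalty of weight $r$. Let $\chi=\eta r$. First, for small Tikhonov parameters, their flow can be tuned to track locally on this whole class if and only if the ratio of its time scales is at least $\chi+2\sqrt\chi$. Active-set changes are allowed, and the smallest lag factor is $(1+\sqrt\chi)^2$. Second, we keep the unregularized dual ascent and let the center be any stable, finite-order, linear time-invariant filter of the primal state with unit static gain. Among the filters that stabilize every equality-constrained quadratic problem in the class, the infimum of the lag factor is an explicit function $\Lambda_\star(\chi)$ built from the inverse tangent integral. It satisfies $1+\chi<\Lambda_\star(\chi)<(1+\sqrt\chi)^2$. In this sense the original center can always be improved, but never by a factor of two.

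## 1. Introduction

**Problem and motivation.** At a constrained local minimizer, the Lagrangian may curve downward in directions that leave the feasible set. A primal–dual flow can then spiral away from the solution. Vaquero and Cortés [1] remove the negative curvature with a term $\|x-\ell\|^2/(2c)$. The primal–dual state runs on a time scale $\epsilon_1$, and the center $\ell$ follows $x$ on a time scale $\epsilon_2$. With dual and primal Tikhonov terms of weights $\alpha^2$ and $\nu$, they prove that the flow tracks a moving local solution.

**The center has two conflicting tasks.** It supplies curvature only while it stays behind $x$, yet it must keep up with the solution. The analysis in [1] does not show how severe this conflict is. It requires $\epsilon_2/\epsilon_1$ to diverge as the regularization vanishes, and for fixed $c$ its error bound is at best of order $\epsilon_1^{1/5}$. One may also hope to avoid the conflict with an inertial center, an extrapolated center, or several centers. We find the exact limit both for the original flow and for linear rules of any order.

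### 1.1. Statement of contributions

We work with the class $\mathcal P(\eta,r)$ of Definition 4.2 and write $\chi=\eta r$. Every problem covered by the nonconvex theory of [1] belongs to such a class. A *lag factor* measures steady tracking error relative to plain gradient flow on a drifting quadratic.

- *How much time-scale separation is needed?* For small $\alpha$ and $\nu$, we find exactly the pairs $(c,\epsilon_2/\epsilon_1)$ that give local tracking on all of $\mathcal P(\eta,r)$. A suitable $c$ exists if and only if $\epsilon_2/\epsilon_1\ge\chi+2\sqrt\chi$. After a transient, the error is then $O(\epsilon_1+\alpha^2+\nu)$, without strict complementarity (Theorems 5.4 and 6.2).

- *Can another tuning do better?* On a two-variable problem, we minimize the ultimate error over $c,\epsilon_2,\alpha,\nu$. As $\epsilon_1\to0$, the optimum corresponds to the lag factor $(1+\sqrt\chi)^2$ (Theorem 6.3).

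- *Can another center do better?* Keep the unregularized dual ascent and use any linear center rule (Definition 4.3), possibly coupling the coordinates. If one of its lag factors is below
$$
\Lambda_\star(\chi)=\chi+\min_{u>0}\left\{\exp\Big(\frac2\pi\int_0^u\frac{\arctan v}{v}\,dv\Big)+\frac{2\chi}{\pi}\int_u^\infty\frac{\arctan v}{v^3}\,dv\right\},\tag{1.1}
$$
then the flow is exponentially unstable on a quadratic problem in $\mathcal P(\eta,r)$ (Theorem 7.3). This is our main result.

- *Is that bound sharp?* Finite-order rules approach $\Lambda_\star(\chi)$ while locally tracking every strictly complementary problem in $\mathcal P(\eta,r)$ (Theorem 7.4).

## 2. Related work

### 2.1. Saddle flows with auxiliary states

Proximal convexification of constrained problems goes back to Bertsekas [2]. Tang, Dall'Anese, Bernstein, and Low [3] track nonconvex KKT curves without a center, under a condition that makes the problem sufficiently convex. The closest work is [1], which supplies our flow and assumptions and gives sufficient conditions only.

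For convex–concave functions, auxiliary states damp saddle flows without moving their equilibria [4, 5], and higher-order passive compensators are studied in [6]. In control, feedback of $x-\ell$ is known as a washout filter [7]. Our energy estimate uses two familiar ideas. One is that velocity energies behave well at projection switches [8]. The other is the link between first-order systems with an auxiliary state and Hessian-damped second-order equations [9].

### 2.2. Lower bounds for two-time-scale methods

In discrete time, moving centers underlie smoothed multiplier and descent–ascent methods [10, 11]. Tight iteration complexities under prescribed step sizes are proved in [12], and [13] gives lower bounds over all constant center step sizes. Those results concern the dependence on accuracy for static problems and first-order center updates.

Li, Farnia, Das, and Jadbabaie [14] find the exact step-size ratio for local convergence of descent–ascent. Their method has no center and assumes strong dual concavity. Our scalar test problem is similar to theirs.

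### 2.3. Frequency-domain limits

Gain-margin and interpolation methods give rate limits and new algorithms for strongly convex optimization [15, 16, 17]. We instead treat negative curvature and tracking lag. Our extremal filter is recovered from its phase, in the manner of Bode [18]. The principle that an optimal response lies on its constraint boundary at every frequency is classical [19, 20]. The contribution here is the boundary for this problem, its explicit solution, and a short comparison argument that also covers matrix-valued filters.

## 3. Notation and preliminaries

| Symbol | Meaning |
|---|---|
| $t$, $\tau=t/\epsilon_1$ | Problem time and algorithm time; on trajectories, a prime is $d/d\tau$ |
| $x$, $y=(p,q)$, $\ell$ | Primal state, multipliers, and center |
| $\eta$, $r$, $\chi=\eta r$ | Curvature bound, penalty weight, and their product |
| $S=\epsilon_2/\epsilon_1$ | Ratio of time scales |
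| $k=1/c$, $\beta=k/S$, $\mu=k-\eta$ | Proximal weight, rate of the center, and convexity margin |

### 3.1. Basic definitions

**Stability.** An affine system is *exponentially unstable* if its matrix has an eigenvalue with positive real part. We use the Routh–Hurwitz test for a real cubic $s^3+a_2s^2+a_1s+a_0$. If no root has positive real part, then all $a_j\ge0$ and $a_1a_2\ge a_0$. If $a_0,a_2>0$ and $a_1a_2>a_0$, then all roots have negative real part.

The eigenvalues of a matrix that depends continuously on a parameter in a real interval can be labeled continuously [21, Theorem II.5.2].

**Analytic functions.** Let $\mathcal A$ consist of the functions that are holomorphic for $\operatorname{Re}s>0$, continuous on $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, and real for $s>0$. Suppose that $F\in\mathcal A$ has no zero on the imaginary axis or at infinity, and has $n$ zeros in the open half-plane. By the argument principle and conjugate symmetry,
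$$
\arg F(i\omega)\Big|_{\omega=0}^{\omega=\infty}=-\pi n\le0.\tag{3.1}
$$
By Fejér's theorem, real polynomials in $(1-rs)/(1+rs)$ are uniformly dense in $\mathcal A$.

### 3.2. Projected dynamics

Componentwise, $[v]^+_q$ equals $v$ if $q>0$ and $\max\{v,0\}$ if $q=0$. For $q_1,q_2\ge0$,
$$
\langle q_1-q_2,[v_1]^+_{q_1}-[v_2]^+_{q_2}\rangle\le\langle q_1-q_2,v_1-v_2\rangle.\tag{3.2}
$$
The Carathéodory solution of $q'=[v(\tau)]^+_q$ with $q(0)\ge0$ is given by Skorokhod's reflection formula [22, Lemma 3.6.14]:
$$
q(\tau)=V(\tau)-\min\Big\{0,\min_{[0,\tau]}V\Big\},\qquad V(\tau)=q(0)+\int_0^\tau v.\tag{3.3}
$$
The map $V\mapsto q$ is Lipschitz in the uniform norm. Picard iteration therefore gives local existence and uniqueness for all flows below.

## 4. Problem formulation and motivating questions

For $x\in\mathbb R^m$, consider
$$
\min_x f_t(x)\quad\text{subject to}\quad h_t(x)=0,\quad g_t(x)\le0,
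$$
with Lagrangian $\mathcal L^t=f_t+p^Th_t+q^Tg_t$ and a KKT curve $(\hat x(t),\hat y(t))$. Let $H(t)$ be $\nabla_{xx}\mathcal L^t$ on this curve. Let the columns of $M(t)$ be the gradients of the equalities and of the inequalities with positive multiplier. We adopt the hypotheses of [1, Section 7.1].

**Assumption 4.1 (Regularity).** The KKT curve is continuous on $[0,t_f]$. Along it, the gradients of all active constraints are linearly independent, and $H(t)$ is positive definite on $\ker M(t)^T$. Near the curve, the data and their first two $x$-derivatives are continuous in $(t,x)$ and Lipschitz in $t$, uniformly in $x$.

These conditions imply strong regularity, so the KKT curve is Lipschitz [23]. The problem is *strictly complementary* if, at every time, every active inequality has a positive multiplier.

**Definition 4.2 (Problem class).** For $\eta,r>0$, the class $\mathcal P(\eta,r)$ consists of the problems that satisfy Assumption 4.1 and, at every time,
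$$
H+\eta I\succ0,\qquad H+rMM^T\succ0.\tag{4.1}
$$

Under Assumption 4.1, Debreu's lemma [24] gives a suitable $r$ at each time. It also works at nearby times, because positive multipliers stay positive. By compactness, every problem satisfying Assumption 4.1 lies in some $\mathcal P(\eta,r)$.

The flow of [1], in which we also allow $\alpha=0$ and $\nu=0$, is
$$
\begin{aligned}
\epsilon_1\dot x&=-\nabla_x\mathcal L^t(x,y)-(x-\ell)/c, & \epsilon_1\dot p&=h_t(x)-\alpha^2p,\\
\epsilon_2\dot\ell&=(x-\ell)/c-\nu\ell, & \epsilon_1\dot q&=[g_t(x)-\alpha^2q]^+_q.
\end{aligned}\tag{4.2}
$$

**Definition 4.3 (Linear center rule).** A *linear center rule* consists of real matrices $(A,B,C,D)$ such that $A$ is Hurwitz and the $m\times m$ transfer function $\Psi(s)=D+C(sI-A)^{-1}B$ satisfies $\Psi(0)=0$. Its flow is
$$
\begin{aligned}
\epsilon_1\dot x&=-\nabla_x\mathcal L^t(x,y)-Dx-C\xi, & \epsilon_1\dot p&=h_t(x),\\
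\epsilon_1\dot\xi&=A\xi+Bx, & \epsilon_1\dot q&=[g_t(x)]^+_q.
\end{aligned}\tag{4.3}
$$
Put $\Phi(s)=sI+\Psi(s)$. The *lag matrix* is $\Lambda=\Phi'(0)$, and its eigenvalues are the *lag factors*.

Any center $\ell=W(s)x$, with $W$ stable, proper, rational and $W(0)=I$, gives such a rule with $\Psi=(I-W)/c$. Flow (4.2) with $\alpha=\nu=0$ is the *first-order rule*:
$$
\xi=\ell,\qquad\Psi(s)=\frac{ks}{s+\beta}I,\qquad\Lambda=(1+S)I.
$$
We write $Z=(x,y,\xi)$ and $\hat Z=(\hat x,\hat y,-A^{-1}B\hat x)$. Since $\Psi(0)=0$, the point $\hat Z(t)$ is an equilibrium of (4.3) with the data frozen at time $t$.

### 4.1. Why the center should be fast

Take $f_t(x)=\frac\sigma2\|x-tv\|^2$ with $\sigma>0$ and no constraints. Since $\Psi'(0)=-CA^{-2}B$, substitution shows that (4.3) has the solution
$$
x(t)=tv-\frac{\epsilon_1}{\sigma}\Lambda v,\qquad\xi(t)=-A^{-1}Bx(t)-\epsilon_1A^{-2}Bv.\tag{4.4}
$$
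If the flow is asymptotically stable, every solution approaches this one. Plain gradient flow has $\Lambda=I$, so $\Lambda$ multiplies its tracking error.

### 4.2. Why the center must be slow

For $\sigma>0$, consider
$$
\min_{x\in\mathbb R^2}\ x_1-\frac\eta2x_1^2+\frac\sigma2(x_2-\sin t)^2\quad\text{subject to}\quad\sqrt{\eta/r}\;x_1=0.\tag{4.5}
$$
Its solution is $(0,\sin t)$. It belongs to $\mathcal P(\eta',r')$ whenever $\eta'>\eta$ and $r'>r$. For $\alpha=\nu=0$, the $(x_1,p,\ell_1)$ block of (4.2) has, in algorithm time, the characteristic polynomial
$$
s^3+(\mu+\beta)s^2+(\eta/r-\eta\beta)s+\eta\beta/r.\tag{4.6}
$$
If no root has positive real part, the Routh–Hurwitz test gives
$$
\mu\ge0\qquad\text{and}\qquad r\beta(\mu+\beta)\le\mu.\tag{T}
$$

**Lemma 4.4 (Critical ratio).** Let $\theta=S(1-c\eta)$. Condition (T) is equivalent to
$$
\theta>0\qquad\text{and}\qquad S\ge\chi+\theta+\chi/\theta.
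$$
For given $S$, some $c>0$ satisfies (T) if and only if $S\ge\chi+2\sqrt\chi$.

*Proof.* Since $\beta>0$, (T) forces $\mu>0$. We have $\theta=\mu/\beta$ and $S=\theta+\eta/\beta$. The second inequality in (T) reads $\eta/\beta\ge\chi(1+1/\theta)$, which gives the equivalence. Finally, $\theta+\chi/\theta\ge2\sqrt\chi$, with equality for $c=(1-\sqrt\chi/S)/\eta$. ∎

We next show that this scalar condition suffices for the whole class.

## 5. Local tracking down to the critical ratio

### 5.1. Quadratic models

Near an active-set change, a multiplier or a slack can be as small as the tracking error. The local models must retain these offsets.

**Definition 5.1 (Quadratic model).** Fix a center rule and a time $t$. Choose disjoint sets $I_1,I_2$ of constraints active at $\hat x(t)$, where $I_1$ contains all equalities and all inequalities with positive multiplier. For $i\in I_2$, choose $a_i,b_i\ge0$ with $a_ib_i=0$. Let $\bar M$ collect the gradients indexed by $I_1\cup I_2$, and put $w=\bar M^Tx$. The corresponding *quadratic model* is
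$$
\begin{aligned}
x'&=-H(t)x-\bar My-Dx-C\xi, & \xi'&=A\xi+Bx,\\
y_i'&=w_i\quad(i\in I_1), & y_i'&=[w_i-b_i]^+_{y_i+a_i}\quad(i\in I_2),
\end{aligned}\tag{5.1}
$$
with $y_i(0)\ge-a_i$ for $i\in I_2$.

**Lemma 5.2 (Convergence of the models).** Take a problem in $\mathcal P(\eta,r)$ and a first-order rule satisfying (T). Every solution of every quadratic model tends to zero.

*Proof.* Put $H=H(t)$, $H_\eta=H+\eta I\succ0$, and $\gamma=\mu+\beta$.

*Step 1: energy identity.* We have $(x-\ell)'+\beta(x-\ell)=x'$. Applying $d/d\tau+\beta$ to the primal equation gives, almost everywhere,
$$
x''+\gamma x'+H_\eta x'+\beta Hx+\bar M(y'+\beta y)=0.\tag{5.2}
$$
Its inner product with $x'+\gamma x$ is
$$
\tfrac12\big(\|x'+\gamma x\|^2+\gamma x^TH_\eta x+\beta x^THx\big)'+x'^TH_\eta x'+\beta\gamma\,x^THx+\sum_i\Pi_i=0,\tag{5.3}
$$
where
$$
\Pi_i=(w_i'+\gamma w_i)(y_i'+\beta y_i)=w_i'y_i'+\beta(w_iy_i)'+\mu w_iy_i'+\beta\gamma w_iy_i.
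$$
For $i\in I_1$, substituting $y_i'=w_i$ gives
$$
\Pi_i=\Big(\frac{\mu}{2\gamma}w_i^2+\frac{\beta}{2\gamma}(w_i+\gamma y_i)^2\Big)'+\mu w_i^2.\tag{5.4}
$$

*Step 2: projected multipliers.* Fix $i\in I_2$, drop the index, and put $v=w-b$. Since $ab=0$ and $y\ge-a$, we have $by\ge0$. Almost everywhere, either $y'=v$, or else $y=-a$, $v\le0$, and $y'=0$. In both cases,
$$
wy'\ge by',\qquad wy\ge yy'.
$$

If $\tau_1>0$ and $y(\tau_1)=-a$, then $v(\tau_1)\le0$. Otherwise $y$ would be below $-a$ just before $\tau_1$. If $\tau_1$ is also the left endpoint of an interval on which $y>-a$, then $v(\tau_1)\ge0$, so $v(\tau_1)=0$.

On each component $(\tau_1,\tau_2)$ of $\{y>-a\}\cap(0,\tau)$, the integral of $w'y'$ is $\frac12v(\tau_2)^2-\frac12v(\tau_1)^2$. Elsewhere $y'=0$ almost everywhere. Summing over the countably many components gives
$$
\int_0^\tau w'y'\ge\tfrac12v(\tau)^2\,\mathbf 1_{\{y(\tau)>-a\}}-\tfrac12v(0)^2.
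$$
Hence, for $\tau>0$ and a constant $K_0$ determined by the initial state,
$$
\int_0^\tau\Pi\ge\tfrac12v^2\,\mathbf 1_{\{y>-a\}}+\beta vy+\gamma by+\frac{\beta\gamma}2y^2-K_0\ge\frac{\beta\mu}2y^2-K_0,\tag{5.5}
$$
with $v$ and $y$ evaluated at $\tau$. The last step uses $\frac12v^2+\beta vy\ge-\frac12\beta^2y^2$ when $y>-a$, and $vy\ge0$ when $y=-a$.

*Step 3: convergence.* Let $M_1$ collect the gradients indexed by $I_1$. By (T) and (4.1),
$$
N:=H+\frac{\mu}{\beta\gamma}M_1M_1^T\succeq H+rM(t)M(t)^T\succ0.
$$
Integrate (5.3), insert (5.4) and (5.5), and discard the nonnegative terms containing $H_\eta$. It follows that
$$
\tfrac12\|x'+\gamma x\|^2+\frac\beta2x^TNx+\frac{\beta}{2\gamma}\sum_{I_1}(w_i+\gamma y_i)^2+\frac{\beta\mu}2\sum_{I_2}y_i^2+\beta\gamma\int_0^\tau x^TNx
$$
is bounded above uniformly in $\tau$. Thus $x,x',y$ are bounded and $x$ is square integrable. This gives $x\to0$ and then $\ell\to0$. By (5.2), $x''$ is bounded, so $x'\to0$. The primal equation now gives $\bar My\to0$, and linear independence gives $y\to0$. ∎

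**Remark (Interpretation).** The matrix $N$ shows that the moving center acts like an augmented-Lagrangian penalty of weight $1/\beta-1/(\mu+\beta)$. Condition (T) asks that this weight be at least $r$.

### 5.2. From the models to moving problems

**Proposition 5.3 (Transfer).** Suppose that Assumption 4.1 holds. Fix a center rule for which every solution of every quadratic model, at every time, tends to zero. Then there are $K,\lambda,\delta_0>0$ with the following property.

Add a measurable disturbance to the right-hand side of (4.3), inside the projection, with norm at most $\delta$ while $\|Z-\hat Z\|\le1$. If $q(0)\ge0$ and $\|Z(0)-\hat Z(0)\|+\epsilon_1+\delta\le\delta_0$, then on $[0,t_f]$,
$$
\|Z(t)-\hat Z(t)\|\le K\big(e^{-\lambda t/\epsilon_1}\|Z(0)-\hat Z(0)\|+\epsilon_1+\delta\big).\tag{5.6}
$$

*Proof. Step 1: finite-time comparison.* Choose $\bar R\in(0,1]$ and $L$ so that $\hat Z$ is $L$-Lipschitz and the unprojected field is $L$-Lipschitz in $Z$ and in $t$ for $\|Z-\hat Z(t)\|\le2\bar R$. Freeze $t$. Let $Z_1$ solve the frozen flow in algorithm time, and let $Z_2$ solve it with a disturbance bounded by $\delta$. By (3.2) and Grönwall's inequality,
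$$
\|Z_1(\tau)-Z_2(\tau)\|\le e^{L\tau}\big(\|Z_1(0)-Z_2(0)\|+\tau\delta\big)\tag{5.7}
$$
while both stay within $\bar R$ of $\hat Z(t)$.

*Step 2: uniform halving.* We claim that some integer $T\ge1$ has the following property. For any $t$, a frozen undisturbed solution at initial distance $\varrho\le\bar Re^{-LT}/(2T)$ from $\hat Z(t)$ is at distance at most $\varrho/2$ at some $\tau\in[1,T]$.

Otherwise, there are counterexamples $t_n,Z_n,\varrho_n>0$ for $T=n$. Put $U_n=(Z_n-\hat Z(t_n))/\varrho_n$. By (5.7), $\|U_n(\tau)\|\le e^{L\tau}$ on $[0,n]$, while $\|U_n\|>1/2$ on $[1,n]$. Along a subsequence, $t_n\to t_*$ and
$$
\hat q^i(t_n)/\varrho_n\to a_i,\qquad-g^i_{t_n}(\hat x(t_n))/\varrho_n\to b_i,
$$
with $a_i,b_i\in[0,\infty]$. Complementarity gives $\min\{a_i,b_i\}=0$.

By Taylor's formula, the unprojected field for $U_n$ is the linearization at $(t_*,\hat Z(t_*))$, plus the constants $g^i_{t_n}(\hat x(t_n))/\varrho_n$ in the inequality rows, plus a term that is $o(1)$ on bounded sets.

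If $b_i=\infty$, the $i$th multiplier entry of $U_n$ reaches zero in time $o(1)$ and stays there on any fixed bounded interval. All other entries are equi-Lipschitz on bounded intervals, so a subsequence of them converges locally uniformly. If $a_i=\infty$, the $i$th projection is eventually inactive on each bounded interval. If $a_i$ and $b_i$ are finite, formula (3.3) passes to the limit.

The limit therefore solves (5.1) at $t_*$. Here $I_1$ consists of the equalities and the indices with $a_i=\infty$, and $I_2$ of the indices with $a_i,b_i<\infty$. These sets are allowed by Definition 5.1: $b_i<\infty$ implies activity at $t_*$, and $\hat q^i(t_*)>0$ implies $a_i=\infty$. But the limit has norm at least $1/2$ on $[1,\infty)$, contrary to the hypothesis.

*Step 3: iteration.* Let $E(\tau)$ be the tracking error in algorithm time, and let $\tau_0=0$. On $[\tau_j,\tau_j+T]$, the actual flow is the flow frozen at $\epsilon_1\tau_j$ with a disturbance bounded by $\delta+LT\epsilon_1$. The target moves by at most $LT\epsilon_1$. Steps 1 and 2 give a constant $K_1$ and a time $\tau_{j+1}\in[\tau_j+1,\tau_j+T]$ such that
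$$
\sup_{[\tau_j,\tau_j+T]}E\le e^{LT}E(\tau_j)+K_1(\epsilon_1+\delta),\qquad E(\tau_{j+1})\le\tfrac12E(\tau_j)+K_1(\epsilon_1+\delta).
$$
Only the first estimate is needed on a final, truncated window.

Inductively, $E(\tau_j)\le2^{-j}E(0)+2K_1(\epsilon_1+\delta)$. For small $\delta_0$, these bounds rule out a first exit from the neighborhoods used in Steps 1 and 2. Since $\tau_j\le jT$, (5.6) follows with $\lambda=(\log2)/T$. ∎

**Theorem 5.4 (Local tracking under (T)).** Fix a problem in $\mathcal P(\eta,r)$ and a pair $(c,S)$ satisfying (T). There are $K,\lambda,\delta_0>0$ such that, if $q(0)\ge0$ and $\|Z(0)-\hat Z(0)\|+\epsilon_1+\alpha^2+\nu\le\delta_0$, the solution of (4.2) with $\epsilon_2=S\epsilon_1$ satisfies
$$
\|Z(t)-\hat Z(t)\|\le K\big(e^{-\lambda t/\epsilon_1}\|Z(0)-\hat Z(0)\|+\epsilon_1+\alpha^2+\nu\big),\qquad t\in[0,t_f].
$$

*Proof.* Near $\hat Z$, the terms $-\alpha^2y$ and $-\nu\ell/S$ form a disturbance of the first-order rule of size $O(\alpha^2+\nu)$. Apply Lemma 5.2 and Proposition 5.3. ∎

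**Remark (Comparison with [1]).** In the notation of [1, Section 7.3], the conditions $a_1,a_2<0$ imply $S>1/(4c^2\alpha^2\nu)$. For fixed $c$, the tracking floor there is at least of order $\epsilon_2/\nu^2$, hence at least of order $\epsilon_1/(\alpha^2\nu^3)$. Adding the bias terms of order $\alpha^2+\nu$ gives at best $\epsilon_1^{1/5}$. Theorem 5.4 gives order $\epsilon_1$, although its constants come from compactness and are not explicit.

## 6. Lower bounds for the two-time-scale flow

We now allow all parameters in (4.2) to vary. Define
$$
\bar\nu=\frac{k\nu}{k+\nu}\le\nu,\qquad\bar k=k-\bar\nu,\qquad\bar\beta=\frac{k+\nu}{S}.
$$
In algorithm time, the transfer function from $x$ to $k(x-\ell)$ is $\bar\nu+\bar ks/(s+\bar\beta)$. On problem (4.5), the $(x_1,p,\ell_1)$ block has characteristic polynomial
$$
(s+\alpha^2)\big[s^2+(k-\eta+\bar\beta)s-(\eta-\bar\nu)\bar\beta\big]+\frac\eta r(s+\bar\beta).\tag{6.1}
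$$

**Lemma 6.1 (Limits of stable tunings).** Consider a sequence of tunings with $\alpha\to0$, $\bar\nu\to0$, and $k\le K\bar\beta+o(1)$ for a fixed $K>0$. Suppose that (6.1) never has a root with positive real part. Then a subsequence of $(k,\bar\beta)$ converges to a positive pair $(k_0,\beta_0)$ satisfying (T). In particular, $k_0/\beta_0\ge\chi+2\sqrt\chi$.

*Proof.* The coefficient of $s$ in (6.1) is nonnegative, so
$$
(\eta-\bar\nu)\bar\beta\le\eta/r+\alpha^2(k+\bar\beta).
$$
Thus $\bar\beta$ and $k$ are bounded, and we may take a convergent subsequence. The limiting polynomial is (4.6) with $\beta_0$ and $\mu_0=k_0-\eta$. The Routh–Hurwitz inequalities pass to the limit and give
$$
\mu_0+\beta_0\ge0,\qquad\mu_0\ge r\beta_0(\mu_0+\beta_0)\ge0.
$$
Hence $k_0\ge\eta$ and $\beta_0\ge k_0/K>0$. Lemma 4.4 gives the last claim. ∎

**Theorem 6.2 (Necessity of the separation).**

1. If $(c,S)$ violates (T), there is a problem in $\mathcal P(\eta,r)$ on which (4.2) is exponentially unstable for every $\epsilon_1>0$ and all sufficiently small $\alpha,\nu\ge0$.
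2. If $0<S_0<\chi+2\sqrt\chi$, there are one problem in $\mathcal P(\eta,r)$ and one $\delta>0$ such that (4.2) is exponentially unstable for all $c,\epsilon_1>0$, all $S\le S_0$, and all $\alpha^2+\nu\le\delta$.

*Proof.* Use (4.5) with parameters $\eta_0<\eta$ and $r_0<r$. In the first case, choose them so close to $(\eta,r)$ that (T), a closed condition, still fails. In the second, choose them so that $S_0<\eta_0r_0+2\sqrt{\eta_0r_0}$.

If either assertion failed, there would be a sequence of tunings with $\alpha,\nu\to0$ and no unstable root. Since $k\le S\bar\beta$ and $S$ is bounded, Lemma 6.1 applies with $(\eta_0,r_0)$ and contradicts these choices. ∎

**Theorem 6.3 (Best tuning).** For problem (4.5) on $t\ge0$, let $\mathcal E$ be the supremum, over initial states of (4.2), of $\limsup_{t\to\infty}\|x(t)-\hat x(t)\|$. Then
$$
\lim_{\epsilon_1\to0}\ \frac1{\epsilon_1}\ \inf_{c,\epsilon_2>0,\ \alpha,\nu\ge0}\mathcal E=\frac{(1+\sqrt\chi)^2}{\sigma}.
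$$

*Proof.* The $(x_2,\ell_2)$ block is asymptotically stable for every tuning, since its polynomial $(s+\sigma+k)(s+\bar\beta)-\bar k\bar\beta$ has positive coefficients. Its steady error has amplitude
$$
\Big|\frac{\zeta}{\sigma+\zeta}\Big|,\qquad\zeta=i\epsilon_1+\bar\nu+\frac{\bar k\,i\epsilon_1}{\bar\beta+i\epsilon_1}.\tag{6.2}
$$

For the upper bound, take $\alpha=\nu=0$, any $S>\chi+2\sqrt\chi$, and $c=(1-\sqrt\chi/S)/\eta$. Then (T) holds strictly, so (4.6) is Hurwitz and $x_1\to0$. By (6.2), $\mathcal E/\epsilon_1\to(1+S)/\sigma$.

For the lower bound, take tunings with $\epsilon_1\to0$ and $\mathcal E/\epsilon_1\to E_0<\infty$. By (6.2), $|\zeta|\le(\sigma E_0+o(1))\epsilon_1$. Since $\operatorname{Re}\zeta\ge\bar\nu\ge0$, we obtain $\bar\nu\to0$ and
$$
\frac{\bar\beta+\bar k}{\bar\beta+\epsilon_1}\le\frac{|\zeta-\bar\nu|}{\epsilon_1}\le\frac{|\zeta|}{\epsilon_1}\le\sigma E_0+o(1).\tag{6.3}
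$$
In particular, $k\le K\bar\beta+o(1)$ for some $K$.

An eigenvector of the first block whose eigenvalue has positive real part must have a nonzero $x_1$ entry. Since $\mathcal E<\infty$, (6.1) has no such root.

If $\alpha>0$, boundedness of $x_1$ implies boundedness of $p$ and $\ell_1$. A limit point of their time averages is then an equilibrium of the first block. Its first entry satisfies
$$
|\bar x_1|\le\mathcal E,\qquad\Big(\eta-\bar\nu-\frac{\eta}{r\alpha^2}\Big)\bar x_1=1.
$$
As $\mathcal E\to0$, this forces $\alpha\to0$.

Lemma 6.1 now applies. Passing to the limit in (6.3) gives $\sigma E_0\ge1+k_0/\beta_0\ge(1+\sqrt\chi)^2$. ∎

**Remark (Interpretation).** The order $\epsilon_1$ in Theorem 5.4 cannot be improved, and on this problem Tikhonov terms do not lower its constant. Also, (T) implies $r/S<c<1/\eta$. Strengthening the convexification by reducing $c$, with the time scales fixed, eventually destabilizes the flow on (4.5).

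## 7. The optimal lag over all linear center rules

For a frozen equality-constrained quadratic problem, the errors in (4.3) obey
$$
x'=-Hx-Mp-Dx-C\xi,\qquad p'=M^Tx,\qquad\xi'=A\xi+Bx.\tag{7.1}
$$
Call a rule *admissible* if (7.1) is asymptotically stable for every symmetric $H$ and every $M$ with independent columns, possibly none, that satisfy (4.1).

### 7.1. A forbidden region at each frequency

For $\omega>0$, define
$$
\Gamma_\omega=\big\{\zeta\in\mathbb C:\ \operatorname{Im}\zeta>0,\ \ \operatorname{Re}\zeta<\min\{\eta,\ r\omega\operatorname{Im}\zeta\}\big\}.
$$
A point of $\Gamma_\omega$ stays in $\Gamma_\omega$ when moved up or to the left.

**Lemma 7.1 (Frequency test).**

1. If $\Phi(i\omega)$ has an eigenvalue in $\Gamma_\omega$ for some $\omega>0$, then (7.1) is exponentially unstable for some $H=aI$ and $M=\sqrt b\,I$, with $b>0$, that satisfy (4.1).
2. If $\Phi=\phi I$ for a scalar $\phi$, and $\operatorname{Re}\phi(i\omega)\ge\min\{\eta,r\omega\operatorname{Im}\phi(i\omega)\}$ for all $\omega>0$, then the rule is admissible.

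*Proof.* A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of (7.1) exactly when $\Phi(s)+H+MM^T/s$ is singular.

For the first claim, note that for nonreal $s$ the equation $\zeta+a+b/s=0$ determines real numbers $a,b$ continuously from $(s,\zeta)$. At $s=i\omega$ they are $a=-\operatorname{Re}\zeta$ and $b=\omega\operatorname{Im}\zeta$. Thus $\zeta\in\Gamma_\omega$ means
$$
b>0,\qquad a+\eta>0,\qquad a+rb>0.
$$
Move $s$ slightly into the right half-plane and follow the eigenvalue $\zeta$ of $\Phi(s)$. The three inequalities persist, and $s$ is an eigenvalue of (7.1) for the resulting $a,b$.

For the second claim, suppose that $i\omega$ is an eigenvalue, with $\omega>0$, and let $v$ be a unit vector in the kernel above. Put $a=v^*Hv$ and $b=\|M^Tv\|^2$. Then $\phi(i\omega)+a+b/(i\omega)=0$, so (4.1) gives
$$
\operatorname{Re}\phi(i\omega)=-a<\min\{\eta,rb\}=\min\{\eta,r\omega\operatorname{Im}\phi(i\omega)\}.
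$$
This contradicts the hypothesis. Zero is not an eigenvalue either. Indeed, $Hx+Mp=0$ and $M^Tx=0$ imply $x^T(H+rMM^T)x=0$, and then $x,p,\xi$ all vanish.

The same arguments apply to $H+\lambda I$ for every $\lambda\ge0$, so the number of unstable eigenvalues does not depend on $\lambda$. For $\lambda>\eta+\sup_{\operatorname{Re}s\ge0}|\phi(s)-s|$, we have $\operatorname{Re}(\phi(s)+a+\lambda+b/s)>0$ throughout the open right half-plane. That number is therefore zero. ∎

For a rule of the form $\Phi=\phi I$, the instability in part 1 already occurs in one coordinate, with a single constraint.

### 7.2. The extremal response

Put
$$
J(u)=\exp\Big(\frac2\pi\int_0^u\frac{\arctan v}{v}\,dv\Big).
$$
The expression minimized in (1.1) has derivative $\frac{2\arctan u}{\pi u^3}\big(u^2J(u)-\chi\big)$. Its minimizer is therefore the unique $u_0>0$ with
$$
u_0^2J(u_0)=\chi.\tag{7.2}
$$

**Lemma 7.2 (A response on the boundary).** There is a function $\phi_\star$, holomorphic near $0$, such that
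$$
\phi_\star(s)-s\in\mathcal A,\qquad\phi_\star(0)=0,\qquad\phi_\star'(0)=\Lambda_\star(\chi).
$$
With $u=r\omega$, it satisfies
$$
\begin{aligned}
0<\operatorname{Re}\phi_\star(i\omega)&=u\operatorname{Im}\phi_\star(i\omega)\le\eta &&\text{for }0<u\le u_0,\\
\operatorname{Re}\phi_\star(i\omega)&=\eta\le u\operatorname{Im}\phi_\star(i\omega) &&\text{for }u\ge u_0.
\end{aligned}\tag{7.3}
$$

*Proof.* Write $z=rs$ and $\theta_0=\arctan u_0$. For $v>0$, let $L_v(z)=\log(1+z^2/v^2)$. We take the principal branch for $\operatorname{Re}z>0$ and extend it by continuity to the imaginary axis, except at $\pm iv$. Define
$$
R(z)=\exp\Big[\Big(1+\frac{\theta_0}\pi\Big)L_{u_0}(z)+\frac1\pi\int_{u_0}^\infty\frac{L_v(z)}{1+v^2}\,dv\Big],\qquad R(\pm iu_0)=0,
$$
and
$$
\phi_\star(s)=\frac\eta z\Big(\frac{R(z)}{1+z}-1+z\Big).\tag{7.4}
$$
For bounded $z$, the logarithmic singularities of the integrand are uniformly integrable and its tail is $O(v^{-4})$. Hence $R$ is continuous on the closed half-plane. It is holomorphic inside and near $0$, and real on the positive axis.

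*Step 1: the origin.* We have $R(z)=1+R_2z^2+O(z^4)$. Integration by parts gives
$$
R_2=\frac{1+\theta_0/\pi}{u_0^2}+\frac1\pi\int_{u_0}^\infty\frac{dv}{v^2(1+v^2)}=\frac1{u_0^2}+\frac2\pi\int_{u_0}^\infty\frac{\arctan v}{v^3}\,dv.
$$
Thus $\phi_\star(s)=\chi(1+R_2)s+O(s^2)$. By (7.2), $\chi(1+R_2)=\Lambda_\star(\chi)$.

*Step 2: infinity.* We use the identity
$$
\frac1\pi\int_0^\infty\frac{L_v(z)}{1+v^2}\,dv=\log(1+z).
$$
For $z>0$, both sides have derivative $1/(1+z)$ and tend to zero as $z\to0$. Analytic continuation gives the general case. Consequently,
$$
\frac{R(z)}{1+z}=\Big(1+\frac{z^2}{u_0^2}\Big)\exp\Big[\frac1\pi\int_0^{u_0}\frac{L_{u_0}(z)-L_v(z)}{1+v^2}\,dv\Big].
$$
As $z\to\infty$, the numerator of the integrand is $2\log(v/u_0)+O(z^{-2})$, uniformly in $v$. Integration by parts gives
$$
\frac2\pi\int_0^{u_0}\frac{\log(v/u_0)}{1+v^2}\,dv=-\log J(u_0).
$$
By (7.2), $R(z)/(1+z)=z^2/\chi+O(1)$. Hence $\phi_\star(s)=s+\eta+O(1/s)$, and $\phi_\star(s)-s\in\mathcal A$.

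*Step 3: the imaginary axis.* For $0<u\le u_0$, we have $R(iu)\in[0,1)$. Formula (7.4) becomes
$$
\phi_\star(i\omega)=\eta\Big(1-\frac{R(iu)}{1+u^2}\Big)\Big(1+\frac iu\Big),
$$
which gives the first line of (7.3).

Now let $u>u_0$. The imaginary part of $L_v(iu)$ is $\pi$ for $v<u$ and zero for $v>u$. Thus $R(iu)$ has argument $\pi+\arctan u$, and $R(iu)/(1+iu)=-\varrho$ for some $\varrho>0$. Therefore
$$
\phi_\star(i\omega)=\eta\Big(1+i\,\frac{1+\varrho}{u}\Big),
$$
which gives the second line. At $u=u_0$ this formula holds with $\varrho=0$. ∎

### 7.3. Lower bound and sharpness

**Theorem 7.3 (Lower bound for every linear center rule).** Take a linear center rule of any order, in any dimension. If its lag matrix has an eigenvalue outside the real interval $[\Lambda_\star(\chi),\infty)$, then its flow is exponentially unstable on an equality-constrained quadratic problem in $\mathcal P(\eta,r)$.

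*Proof.* By Lemma 7.1, we may assume that no $\Phi(i\omega)$, $\omega>0$, has an eigenvalue in $\Gamma_\omega$. We show that all eigenvalues of $\Lambda$ lie in $[\Lambda_\star,\infty)$.

For $0<\delta<1/2$, put
$$
\phi_\delta(s)=(1-2\delta)\phi_\star(s)+\delta s,\qquad Q(s)=\frac{\phi_\delta(s)I-\Phi(s)}{s}.
$$
By (7.3), $\phi_\delta(i\omega)\in\Gamma_\omega$ for every $\omega>0$. The entries of $Q$ belong to $\mathcal A$, with
$$
Q(0)=\phi_\delta'(0)I-\Lambda,\qquad Q(\infty)=-\delta I.
$$
Since $\Lambda_\star>1$, the number $\phi_\delta'(0)=(1-2\delta)\Lambda_\star+\delta$ is strictly decreasing in $\delta$. After excluding finitely many $\delta$, we may assume that $Q(0)$ is invertible.

Label the eigenvalues $d_j(\omega)$ of $Q(i\omega)$ continuously on $[0,\infty]$. For $0<\omega<\infty$, the number $\phi_\delta(i\omega)-i\omega d_j(\omega)$ is an eigenvalue of $\Phi(i\omega)$. If $\operatorname{Re}d_j\le0$ and $\operatorname{Im}d_j\le0$, this eigenvalue arises from $\phi_\delta(i\omega)$ by moving up and to the left, so it lies in $\Gamma_\omega$. Hence each $d_j(\omega)$ avoids the closed third quadrant.

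The values $d_j(0)$ and $d_j(\infty)=-\delta$ are nonzero. Each $d_j$ therefore has a continuous argument on $[0,\infty]$, with values in $[-\pi/2,\pi]$ and equal to $\pi$ at infinity. Applying (3.1) to $\det Q$ gives
$$
\sum_{j=1}^m\big(\pi-\arg d_j(0)\big)\le0.
$$
Every summand is nonnegative, so every $d_j(0)$ is a negative real number. Thus every eigenvalue of $\Lambda$ is real and exceeds $\phi_\delta'(0)$. Let $\delta\to0$. ∎

**Theorem 7.4 (Sharpness).** For every $\delta>0$, there is an admissible linear center rule with lag matrix $(\Lambda_\star(\chi)+\delta)I$. The conclusion of Proposition 5.3 holds for this rule on every strictly complementary problem in $\mathcal P(\eta,r)$.

*Proof.* Keep $z=rs$ and $u=r\omega$. By Lemma 7.2,
$$
\Xi(s)=\frac{(1+z)^2}{z^2}\Big(\phi_\star(s)-s-\frac{(\Lambda_\star-1)s}{1+z}\Big)
$$
belongs to $\mathcal A$. Let $\varepsilon=\delta/\big(4r\sqrt{1+u_0^2}\big)$. Choose a real polynomial $\tilde\Xi$ in $(1-z)/(1+z)$ with $|\tilde\Xi-\Xi|\le\varepsilon$, and set
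$$
\phi(s)=s+\frac{(\Lambda_\star-1)s}{1+z}+\frac{z^2}{(1+z)^2}\tilde\Xi(s)+\frac{\delta s}{1+2z}.
$$
The function $\phi(s)-s$ is real rational, proper, stable, and zero at the origin. Applying a minimal realization to each coordinate gives a center rule with $\Lambda=(\Lambda_\star+\delta)I$.

On the imaginary axis,
$$
\phi-\phi_\star=\frac\delta r\,\frac{2u^2+iu}{1+4u^2}+e,\qquad|e|\le\frac{\varepsilon u^2}{1+u^2}.
$$
By (7.3),
$$
\begin{aligned}
\operatorname{Re}\phi-u\operatorname{Im}\phi&\ge\frac{u^2}{1+u^2}\Big(\frac\delta{4r}-\varepsilon\sqrt{1+u_0^2}\Big)=0 &&\text{for }0<u\le u_0,\\
\operatorname{Re}\phi-\eta&\ge\frac{u^2}{1+u^2}\Big(\frac\delta{2r}-\varepsilon\Big)>0 &&\text{for }u\ge u_0.
\end{aligned}
$$
Lemma 7.1 shows that the rule is admissible. Under strict complementarity, $I_2$ is empty in every quadratic model, so each model has the form (7.1). Proposition 5.3 applies. ∎

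**Proposition 7.5 (Size of the possible improvement).** For every $\chi>0$,
$$
1+\chi<\Lambda_\star(\chi)<(1+\sqrt\chi)^2<2\Lambda_\star(\chi).
$$
Moreover,
$$
\Lambda_\star(\chi)=1+\tfrac4\pi\sqrt\chi+O(\chi)\quad(\chi\to0),\qquad\Lambda_\star(\chi)=\chi+\tfrac32\chi^{1/3}+O(1)\quad(\chi\to\infty).
$$

*Proof.* The first inequality follows from $J(u_0)>1$. It implies the third, since $(1+\sqrt\chi)^2\le2(1+\chi)$.

For $u\le1$, we have $J(u)\le e^{2u/\pi}\le1+u$. The identity $\arctan v+\arctan(1/v)=\pi/2$ gives $J(u)=uJ(1/u)$, so $J(u)\le1+u$ for all $u$. Taking $u=\sqrt\chi$ in (1.1) and using $\arctan v\le v$ yields
$$
\Lambda_\star(\chi)\le1+\chi+(1+2/\pi)\sqrt\chi<(1+\sqrt\chi)^2.
$$

Let $I(u)=\int_u^\infty v^{-3}\arctan v\,dv$. As $u\to0$, we have $J(u)=1+2u/\pi+O(u^2)$ and $I(u)=1/u+O(1)$. As $u\to\infty$, we have $J(u)=u+O(1)$ and $I(u)=\pi/(4u^2)+O(u^{-3})$. By (7.2), $u_0=\sqrt\chi+O(\chi)$ in the first regime and $u_0=\chi^{1/3}+O(1)$ in the second. Substitute these in (1.1). ∎

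**Remark (Interpretation).** By (4.4), an admissible rule trails even the convex target $\frac\sigma2\|x-tv\|^2$ by at least $\Lambda_\star(\chi)\epsilon_1\|v\|/\sigma$ when $v$ is an eigenvector of $\Lambda$. Momentum or extrapolation in the center cannot remove the linear dependence on $\chi$. For large $\chi$, higher-order rules only reduce the next term, from $2\sqrt\chi$ to $\frac32\chi^{1/3}$.

## 8. Numerical values

The numbers below are evaluations of the formulas above, not simulations.

**The coupled example of [1, Section 8.3].** Along the tracked branch,
$$
H=\begin{pmatrix}-3&1/4\\1/4&6\hat x_2^2-2\end{pmatrix},\qquad M=\begin{pmatrix}1\\0\end{pmatrix},
$$
with $\hat x_2>0.92$, so $H_{22}>3$. Since $0.03\cdot3>1/16$, the problem lies in $\mathcal P(3.03,3.03)$. For the value $c=1/5$ used there, $S=18$ gives $\chi+\theta+\chi/\theta<17.6$. Theorem 5.4 therefore applies with $S=18$ and $\alpha=\nu=0$. With the parameters $\alpha=1/10$ and $\nu=1/20$ of that experiment, the sufficient condition in [1] requires $S>12500$.

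**A closed-form comparison.** Let $G$ be Catalan's constant. For $\chi=e^{2G/\pi}\approx1.79$, we have $u_0=1$ and $\Lambda_\star=(2+1/\pi)\chi\approx4.15$. The best first-order rule has lag factor about $5.47$.

## 9. Conclusions

On $\mathcal P(\eta,r)$, the lag caused by a moving proximal center is governed by the single number $\chi=\eta r$. The smallest lag factor is $(1+\sqrt\chi)^2$ for the center of [1], and the infimum over all admissible linear center rules is $\Lambda_\star(\chi)$. Three matters lie outside these results.

- The first-order rule tolerates active-set changes at its exact threshold. For the rules of Theorem 7.4, tracking is proved only under strict complementarity.
- We do not bound the filter order needed to come within a given distance of $\Lambda_\star$.
- The lower bound concerns linear time-invariant centers with the dual ascent unchanged. Rescaling the constraints or augmenting the Lagrangian can lower $r$, and hence $\chi$. Adaptive centers and other dual dynamics are not covered.
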